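\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{The Cost of a Second Forbidden Set\\ in Combinatorial Data Fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Combinatorial data fusion, also called Steiner multicut, asks for a cheapest set of edges whose removal disconnects each of $b$ forbidden sets of vertices in an undirected graph with $m$ edges. One forbidden set can be handled in almost linear time. We show that two forbidden sets require time $m^{2-o(1)}$, unless satisfiability of general Boolean circuits with $n$ inputs can be decided in time $2^{(1-\varepsilon)n}$ times a polynomial in the circuit size. Under the same hypothesis, the best solution with two colors requires time $m^{b-o(1)}$ for every fixed $b\ge2$. We give a randomized algorithm with running time $m^{b+o(1)}$, so these exponents are tight. The hypothesis is also necessary: the exponent $b$ can be lowered for some $b\geq 2$ if and only if circuit satisfiability admits such a saving. Weights are binary integers, and all time bounds allow a factor polynomial in their bit length. For polynomially bounded weights, the lower bounds hold under the corresponding hypothesis for circuits of linear depth. Finally, an example shows that the factor $b$ proved by Darling, Harris, Phulara and Proos for their greedy Gomory-Hu algorithm is best possible for that algorithm.
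\end{abstract}

\section{Data fusion context}

\subsection{Instances with few forbidden sets}
When records from several sources are merged, evidence that two objects belong together may conflict with evidence that some group of objects cannot all be the same. Darling, Harris, Phulara \& Proos \cite{dhpp} model the first kind of evidence by weighted edges, and the second by \textbf{forbidden sets}. The vertices are to be colored so that no forbidden set is monochromatic, while the edges between different colors weigh as little as possible. Three of their methods concern a small number $b$ of forbidden sets.
\begin{enumerate}
\item \textbf{One set:} An optimum can be read from a Gomory-Hu tree \cite[Section 6.3]{dhpp}.
\item \textbf{Two sets, or two colors:} For $b=2$, two colors suffice, and an optimum is found by solving a minimum cut problem for each proper 2-coloring of the union of the forbidden sets \cite[Section 4.4]{dhpp}. For larger $b$, the same search finds the best 2-coloring, which is the benchmark in their experiments \cite[Section 7.3]{dhpp}.
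\item \textbf{Approximation:} A greedy algorithm on the Gomory-Hu tree comes within a factor $b$ of the optimum \cite[Section 7.1]{dhpp}.
\end{enumerate}
A Gomory-Hu tree can now be built in almost linear time \cite{alps}. This raises the question of whether the second method can be made as fast as the first.

\subsection{Summary of results}
The answer is negative, unless exhaustive search for circuit satisfiability can be beaten by an exponential factor. Table \ref{t:summary} lists the resulting exponents. Throughout, \emph{circuit} means Boolean circuit, not a minimal dependent set.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Instances & Time achieved & Time excluded\\
\hline
One set & $m^{1+o(1)}$ (known) & \\
Two sets & $m^{2+o(1)}$ & $m^{2-\delta}$\\
Fixed $b\ge2$, two colors & $m^{b+o(1)}$ & $m^{b-\delta}$\\
Sets of size $\le r$, two colors & $r^b\,\mathrm{poly}(b,m)$ & $(r-\delta)^b\,\mathrm{poly}(b,m)$\\
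\hline
\end{tabular}
\caption{Algorithms may be randomized, and factors polynomial in the bit length of the weights are suppressed. The last column holds for every $\delta>0$, provided circuit satisfiability admits no exponential saving (Section \ref{s:sat}).}\label{t:summary}
\end{table}

The bounds also match when the sets have different sizes. Suppose $b$ is fixed and $|F_1|\le\cdots\le|F_b|$. The governing quantity is
\[
|F_2|\cdot|F_3|\cdots|F_b|\cdot m .
\]
Theorem \ref{t:lower} shows that, under the hypothesis, the exponent of this bound cannot be lowered. Theorem \ref{t:upper} attains the bound up to a factor $m^{o(1)}$. Thus the smallest set comes almost for free, and each other set must be searched exhaustively. Theorem \ref{t:equiv} shows that the hypothesis cannot be weakened. The lower bounds concern exact solutions; approximation is treated only in Section \ref{s:greedy}.

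\subsection{Relation to earlier work}
The problem is the Steiner multicut problem of Klein, Plotkin, Rao \& Tardos \cite{kprt}. Bringmann, Hermelin, Mnich \& van Leeuwen \cite[Section 2]{bhmv} observe that it is polynomial for $b\le2$, by branching on a separated pair in each set. It is NP-hard for $b=3$ \cite{dah}. We know of no previous superlinear lower bound for $b=2$, and no previous algorithm faster than the enumeration in Lemma \ref{l:enum}, which takes time $m^{b+1+o(1)}$.

The closest lower bounds are for directed graphs. Abboud, Vassilevska Williams \& Yu \cite{avy} and Krauthgamer \& Trabelsi \cite{kt} reduce MAX-CNF-SAT to computing many maximum flows in one digraph. Like them, we split the variables into blocks and list the assignments of each block, following Williams \cite{w05}. We use two other known ideas.
\begin{itemize}
\item Minimum $s$-$t$ cuts of an undirected graph can express directed implications; see Picard \& Queyranne \cite{pq} and Baswana, Bhanja \& Pandey \cite{bbp}.
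\item Exponentially scaled capacities can simulate a circuit, as in the P-completeness proof of Goldschlager, Shaw \& Staples \cite{gss}.
\end{itemize}
Our construction evaluates an arbitrary circuit in an undirected graph, so that the cut weight depends on the selected input only through the output bit. Basing fine-grained bounds on circuit classes richer than CNF was advocated by Abboud, Hansen, Vassilevska Williams \& Williams \cite{ahww}.

Our algorithm extends the sampling and isolating cuts method of Li \& Panigrahi \cite{lp}, which settles $b=1$. The new step treats forbidden sets whose majorities lie on opposite sides of the cut. It rests on a cut inequality known in physics as monogamy of mutual information \cite{hhm}.

\section{Problem statement}

\subsection{Colorings and cuts}
An instance consists of a connected undirected graph $G=(V,E,w)$ with $m$ edges, whose weights are positive integers of at most $L$ bits, and forbidden sets $F_1,\dots,F_b\subseteq V$, each of size at least two. A coloring of $V$ is \textbf{proper} if no $F_i$ is monochromatic. Its \textbf{cost} is the total weight of edges whose ends differ in color. The data fusion problem asks for the least cost of a proper coloring.

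The \textbf{two-color problem} asks for the least cost of a proper 2-coloring, if one exists. Equivalently, write $d(S)$ for the weight of the edges leaving $S\subseteq V$, and say that $S$ \textbf{splits} $F$ if $F\cap S$ and $F\setminus S$ are both non-empty. We then minimize $d(S)$ over sets $S$ which split every $F_i$. For $b\le2$ the two problems coincide \cite[Section 4.4]{dhpp}.

A \textbf{minimum cut computation} finds a cheapest cut separating two given disjoint vertex sets. By Chen et al.\ \cite{chen}, it takes randomized time $m^{1+o(1)}L^{O(1)}$. Randomized algorithms are required to succeed with probability at least $2/3$.

\subsection{Circuit satisfiability}\label{s:sat}
Circuits consist of NAND gates of fan-in two, with unrestricted fan-out. The size $\sigma$ counts inputs and gates. The depth is the largest number of gates on a path.

Say that circuit satisfiability admits an \textbf{exponential saving} if, for some $\varepsilon>0$, a randomized algorithm decides satisfiability of circuits with $n$ inputs and size $\sigma$ in time $2^{(1-\varepsilon)n}\sigma^{O(1)}$. Our hypothesis is that it does not.

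\medskip\noindent\textbf{Remark:} We do not assume the Exponential Time Hypothesis or its strong form. Recent manuscripts \cite{oai,cla} report subexponential algorithms for CNF formulas of bounded width, contradicting both. To our knowledge no exponential saving is known for general circuits. Even a much smaller deterministic saving would prove $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ \cite{w13}.

\subsection{Solution by enumeration}
\begin{lemma}\label{l:enum}
The two-color problem can be solved with $\prod_{i=1}^b|F_i|$ minimum cut computations.
\end{lemma}
\begin{proof}
Order each $F_i$ cyclically. A set $S$ splits $F_i$ if and only if some $v_i\in F_i$ lies in $S$ while its successor $v_i^+$ does not. For each choice of $(v_1,\dots,v_b)$, find a minimum cut separating $\{v_1,\dots,v_b\}$ from $\{v_1^+,\dots,v_b^+\}$, skipping choices where these sets meet. Keep the cheapest.
\end{proof}

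\section{Evaluating a circuit with a minimum cut}

\subsection{Goal}
Let $b\ge2$, and fix integers $k_2,\dots,k_b\ge2$. Put $\ell_i:=\lceil\log_2k_i\rceil$. Let $\Gamma$ be a circuit whose inputs are divided into blocks numbered $2,\dots,b$, where block $i$ has $\ell_i$ inputs. An integer $a_i\in\{0,\dots,k_i-1\}$ assigns its binary digits to block $i$. Write $\Gamma(a)$ for the output on $a=(a_2,\dots,a_b)$. We may assume that the output $o$ is a gate, and that every gate has a path to $o$.

\begin{theorem}\label{t:sim}
Suppose $\Gamma$ has $\tau$ gates and depth $h$. One can construct an integer $\kappa$, a graph $G$, and pairwise disjoint forbidden sets $F_1=\{s,t\}$ and $F_i\cong\{0,\dots,k_i-1\}$ for $2\le i\le b$, with the following properties.
\begin{enumerate}
\item[(i)] $G$ has $m=O(\tau+\sum_i\ell_ik_i)$ edges, each of weight $O(10^h\max_ik_i)$. The construction takes time $m\,(h+\log m)^{O(1)}$.
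\item[(ii)] For each $a\in F_2\times\cdots\times F_b$, a minimum cut separating $\{s,a_2,\dots,a_b\}$ from $t$ has weight $\kappa+1-\Gamma(a)$.
\item[(iii)] The least cost of a proper coloring is $\kappa$ if $\Gamma(a)=1$ for some such $a$, and $\kappa+1$ otherwise. It is attained with two colors.
\end{enumerate}
\end{theorem}

\subsection{Construction}
Call the inputs and gates of $\Gamma$ \textbf{wires}. Working backwards from the output, define
\begin{equation}\label{e:W}
W_o:=2,\qquad W_x:=1+4\sum_{g\text{ fed by }x}W_g\quad(x\ne o),
\end{equation}
where a gate is counted twice if $x$ supplies both of its arguments. The vertices are as follows.
\begin{itemize}
\item There are two terminals $s$ and $t$.
\item For $2\le i\le b$, there are $k_i$ \textbf{selectors}, labelled $0,\dots,k_i-1$. They form $F_i$.
\item For each input $x$, there are two vertices $x^0,x^1$.
\item For each gate $g$, there are eight vertices $g_{\alpha\beta\gamma}$ with $\alpha,\beta,\gamma\in\{0,1\}$. Two of them have second names: $g^0:=g_{110}$ and $g^1:=g_{001}$.
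\end{itemize}
The intention is that $x^\alpha$ lies on the side of $s$ exactly when wire $x$ has value $\alpha$. The other six vertices of a gate serve to make its cost independent of its arguments. There are four kinds of edges.
\begin{enumerate}
\item \textbf{Selector edges:} Join each selector in $F_i$ to $t$, with weight
\[
H_i:=1+\sum_{x\text{ in block }i}W_x .
\]
For each input $x$ in block $i$, also join the selector to $x^\alpha$ with weight $W_x$, where $\alpha$ is the digit which it assigns to $x$.
\item \textbf{Bias edges:} For an input $x$, let $\nu_{x\alpha}$ be the number of selectors adjacent to $x^\alpha$. Since $k_i>2^{\ell_i-1}$, every digit takes both values, so $\nu_{x\alpha}\ge1$. Join $x^\alpha$ to $s$ with weight $(\nu_{x\alpha}-1)W_x$, omitting the edge if this is zero.
\item \textbf{Gate edges:} If $g=\mathrm{NAND}(x,y)$, join $g_{\alpha\beta\gamma}$ to $x^\alpha$, to $y^\beta$, and to $s$ or $t$ according as $\gamma=1$ or $\gamma=0$. All three edges have weight $W_g$.
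\item \textbf{Output edge:} Join $o^1$ to $s$ with weight $1$.
\end{enumerate}
Parallel edges may be merged by adding their weights, but we keep them distinct in the analysis. The graph is connected and no forbidden set contains an edge, so the conventions of \cite{dhpp} are met. Set
\begin{equation}\label{e:kappa}
\kappa:=\sum_{i=2}^bH_i+\sum_{\text{inputs }x}\ \sum_{\alpha\in\{0,1\}}(\nu_{x\alpha}-1)W_x+6\sum_{\text{gates }g}W_g .
\end{equation}

\subsection{Proof of Theorem \ref{t:sim}}
\begin{proof}
\textbf{Step I: size.} The edge count is immediate. If $x$ feeds some gate, then (\ref{e:W}) gives $W_x\le5\sum_gW_g$. There are at most $2^h$ paths from $x$ to $o$, each of length at most $h$. Hence $W_x\le2\cdot10^h$ for every wire, and (i) follows.

\textbf{Step II: selectors.} Fix $a$, and take a minimum cut as in (ii). Give color $1$ to the side of $s$ and color $0$ to the side of $t$, and call this coloring $\chi$. Suppose a selector in $F_i$ other than $a_i$ had color $1$. Recoloring it would save $H_i$ and cost at most $H_i-1$, a contradiction. So $a_i$ is the only selector of color $1$ in $F_i$. The edges from selectors to $t$ contribute the first sum in (\ref{e:kappa}).

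\textbf{Step III: a local rule.} The \textbf{incoming} edges of an input vertex are its selector and bias edges. The incoming edges of a gate vertex are the three edges created for it in item 3. By (\ref{e:W}), the remaining edges at any vertex belonging to a wire $x$ weigh at most $W_x-1$ in total. Therefore, if one color makes the incoming edges of that vertex cheaper by at least $W_x$, then $\chi$ gives it that color.

\textbf{Step IV: inputs.} Consider $x^\alpha$, with $x$ in block $i$, and put $\nu:=\nu_{x\alpha}$. If $a_i$ is adjacent to $x^\alpha$, the incoming edges carry weight $\nu W_x$ to color $1$ and $(\nu-1)W_x$ to color $0$. Otherwise they carry weight $(\nu-1)W_x$ to color $1$ and $\nu W_x$ to color $0$. By Step III, $\chi(x^\alpha)=1$ exactly when $a_i$ assigns $\alpha$ to $x$. In both cases the incoming edges which are cut weigh $(\nu-1)W_x$. This gives the second sum in (\ref{e:kappa}).

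\textbf{Step V: gates.} We show by induction that $\chi(x^\alpha)=1$ exactly when wire $x$ has value $\alpha$ on input $a$. Let $g=\mathrm{NAND}(x,y)$. By Step III, $\chi(g_{\alpha\beta\gamma})$ is the majority of the triple
\begin{equation}\label{e:triple}
\bigl(\chi(x^\alpha),\ \chi(y^\beta),\ \gamma\bigr).
\end{equation}
In particular $\chi(g^0)=\chi(x^1)\wedge\chi(y^1)$ and $\chi(g^1)=\chi(x^0)\vee\chi(y^0)$, which is the induction step.

We have $\chi(x^0)\ne\chi(x^1)$ and $\chi(y^0)\ne\chi(y^1)$. So as $(\alpha,\beta,\gamma)$ varies, the triple (\ref{e:triple}) takes each value in $\{0,1\}^3$ once. The two constant triples cost nothing, and each of the other six costs $W_g$. This gives the third sum in (\ref{e:kappa}). The only edge not yet counted is the output edge, which is cut exactly when $\Gamma(a)=0$. This proves (ii).

\textbf{Step VI: arbitrary colorings.} In any proper coloring, $s$ lies outside the color class of $t$, and so does some $a_i\in F_i$ for each $i\ge2$. The edges leaving that class weigh at least $\kappa+1-\Gamma(a)$, by (ii). Conversely, for each $a$ the cut in (ii) is a proper 2-coloring, by Step II and because $k_i\ge2$. This proves (iii).
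\end{proof}

\section{Limitations on exact algorithms}

\subsection{Lower bound for a fixed number of sets}
\begin{theorem}\label{t:lower}
Fix $b\ge2$ and rationals $\theta_2,\dots,\theta_b\in(0,1]$. Put $\lambda:=1+\theta_2+\cdots+\theta_b$, and let $0<\delta\le\lambda-1$. Consider instances with at most $M$ edges and pairwise disjoint forbidden sets satisfying
\[
|F_1|=2,\qquad|F_i|\le M^{\theta_i}\quad(2\le i\le b),
\]
which have an optimum with two colors.
\begin{enumerate}
\item[(i)] If their optimum cost can be computed in time $M^{\lambda-\delta}L^{O(1)}$, then circuit satisfiability can be decided in time $2^{(1-\delta/\lambda)n}\sigma^{O(1)}$.
\item[(ii)] Suppose only that, for each constant $c$, such an algorithm exists for weights at most $M^c$. Then for each constant $c'$, the same conclusion holds for circuits of depth at most $c'n$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark:} Taking every $\theta_i=1$ gives $\lambda=b$. In particular the quadratic bound holds for one forbidden pair together with one forbidden set. The circuits in (ii) include all CNF formulas of polynomial size.

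\begin{proof}
Let $C$ have $n$ inputs, size $\sigma$ and depth $D$, with $n$ large. Put $\ell_i:=\lceil\theta_in/\lambda\rceil$ and $k_i:=2^{\ell_i}$ for $2\le i\le b$. Divide the inputs into blocks of sizes $\ell_2,\dots,\ell_b$, and a remainder of size $\ell_1$. Then $0\le\ell_1\le n/\lambda$.

For each assignment to the remainder, make a copy of $C$ with those values fixed. All copies share the inputs of blocks $2,\dots,b$, and the constants $0$ and $1$ are produced from one such input by three gates. Let $\Gamma$ be the OR of the copies, computed by a balanced tree. Then $\Gamma$ is satisfiable if and only if $C$ is. It has $O(\sigma2^{n/\lambda})$ gates and depth $O(D+n)$.

Apply Theorem \ref{t:sim}, and put $M:=\lceil c_0\sigma2^{n/\lambda}\rceil$. For a large enough constant $c_0$, the graph has at most $M$ edges, and $k_i\le2\cdot2^{\theta_in/\lambda}\le M^{\theta_i}$. The weights have $L=O(D+n)=O(\sigma)$ bits. Comparing the optimum with $\kappa$ decides $C$, in total time
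\[
\bigl(M+M^{\lambda-\delta}\bigr)\sigma^{O(1)}=2^{(1-\delta/\lambda)n}\sigma^{O(1)}.
\]
This proves (i). If $D\le c'n$, the weights are $2^{O(n)}=M^{O(1)}$, which proves (ii).
\end{proof}

A far smaller improvement would already have consequences.

\begin{corollary}\label{c:nexp}
Fix $b\ge2$. Suppose a deterministic algorithm solves the two-color problem with $b$ sets in time $m^bL^{O(1)}/\varphi(\log_2 m)$, where $\varphi$ is non-decreasing and grows faster than every polynomial. Then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.
\end{corollary}
\begin{proof}
Williams \cite{w13} proved that $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ if there is a superpolynomial function $\psi$ such that, for every $k$, satisfiability of circuits with $n$ inputs and $n^k$ gates is decidable deterministically in time $2^n\,\mathrm{poly}(n^k)/\psi(n)$. Use the preceding reduction with every $\theta_i=1$. It gives $2^{n/b}\le m=O(\sigma2^{n/b})$ and $L=O(\sigma)$. So we may take $\psi(n)=\min\{\varphi(n/b),2^{n/2}\}$.
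\end{proof}

\subsection{Why the hypothesis cannot be weakened}
\begin{theorem}\label{t:equiv}
The following are equivalent, for randomized algorithms.
\begin{enumerate}
\item[(a)] Circuit satisfiability admits an exponential saving.
\item[(b)] For some $b\ge2$ and $\delta>0$, the two-color problem with $b$ sets can be solved in time $m^{b-\delta}L^{O(1)}$.
\item[(c)] For some integer $r\ge2$ and $0<\delta<1$, the two-color problem with any number $b$ of sets, each of size at most $r$, can be solved in time $(r-\delta)^b(bmL)^{O(1)}$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark:} The experiments of \cite{dhpp} use forbidden sets of size three. Lemma \ref{l:enum} finds the best 2-coloring there with $3^b$ minimum cuts. Under our hypothesis, the base $3$ is optimal in the worst case.

\begin{proof}
Theorem \ref{t:lower} shows that (b) implies (a).

Assume (c), and let $C$ have $n$ inputs. Put $b:=1+\lceil n/\log_2r\rceil$ and $k_2=\cdots=k_b=r$. Let $\Gamma$ read $a_2,\dots,a_b$ as the digits of an integer in base $r$, reduce that integer modulo $2^n$, and apply $C$ to the resulting bits. Every input of $C$ arises in this way, and $\Gamma$ has size $\sigma^{O(1)}$. Theorem \ref{t:sim} gives an instance with $m,L\le\sigma^{O(1)}$. Since $(r-\delta)^b=O(2^{n\log_r(r-\delta)})$, we obtain (a).

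Now assume (a), with saving $\varepsilon<1$. Given an instance and a threshold, build a circuit whose $\sum_i\lceil\log_2|F_i|\rceil$ inputs specify the vertices $v_i$ of Lemma \ref{l:enum}. It accepts if the choice is valid and the corresponding minimum cut weighs at most the threshold. Minimum cut is solvable in deterministic polynomial time, so this circuit can be built in time polynomial in $bmL$. Search over the threshold by bisection, repeating each test to reduce its error. This solves the two-color problem in time
\[
2^{(1-\varepsilon)\sum_i\lceil\log_2|F_i|\rceil}\,(bmL)^{c},
\]
where $c$ does not depend on $b$. For sets of size two this gives (c). In general $|F_i|\le m+1$, so for fixed $b$ the time is $O(m^{(1-\varepsilon)b+c}L^c)$. Choosing $b\ge2$ with $\varepsilon b>c$ gives (b).
\end{proof}

\subsection{No fast Gomory-Hu structure for three terminals}
A Gomory-Hu tree answers minimum cut queries on two terminals after almost linear preprocessing. Chitnis, Kamma \& Krauthgamer \cite{ckk} study analogous structures for cuts between small groups of vertices. Already for two vertices against one, the preprocessing and the queries cannot both be fast.

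\begin{corollary}
Fix $b\ge2$ and $\delta>0$. Suppose an undirected graph can be preprocessed in time $m^{b-\delta}L^{O(1)}$, so that the minimum weight of a cut separating $b$ given vertices from one other given vertex can be reported in time $m^{1-\delta}L^{O(1)}$. Then circuit satisfiability admits an exponential saving.
\end{corollary}
\begin{proof}
Preprocess the graph from the proof of Theorem \ref{t:lower}, with every $\theta_i=1$. Make the at most $M^{b-1}$ queries described in Theorem \ref{t:sim}(ii). For a randomized structure, take the majority answer from $O(n)$ independent copies. The total time is $M^{b-\delta}\sigma^{O(1)}$, where we may assume $\delta<1$.
\end{proof}

\section{A matching algorithm: why the smallest set is free}

\subsection{Goal}
Lemma \ref{l:enum} exceeds the lower bound by a factor equal to the size of the smallest forbidden set. We now remove this factor.

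\begin{theorem}\label{t:upper}
Suppose $|F_1|\le\cdots\le|F_b|$, and put $Q:=|F_2|\cdots|F_b|$. A randomized algorithm solves the two-color problem with
\[
O\bigl(8^b\,Q\log^2|F_1|\bigr)
\]
minimum cut computations, on graphs with $O(m+b|F_1|)$ edges. For fixed $b$, its running time is $Q\,m^{1+o(1)}L^{O(1)}\le m^{b+o(1)}L^{O(1)}$.
\end{theorem}

The idea is to test many guesses in one graph. For an undirected weighted graph with cut function $d$ and terminal set $T$, define
\[
f(Z):=\min\{d(U):U\cap T=Z\},\qquad Z\subseteq T.
\]
Each value requires one minimum cut computation. The function $f$ is non-negative and symmetric, and it inherits submodularity from $d$. We use the following result of Li \& Panigrahi \cite{lp}, found independently by Abboud, Krauthgamer \& Trabelsi \cite{akt}.

\begin{lemma}[Isolating cuts]\label{l:iso}
If $|T|\ge2$, all the values $f(\{v\})$ for $v\in T$, and cuts attaining them, can be found with $O(\log|T|)$ minimum cut computations on graphs whose size is linear in that of the given graph, plus near-linear additional time.
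\end{lemma}

\subsection{An inequality for graph cuts}
For disjoint $Y,B\subseteq T$, put
\[
\Delta(Y,B):=f(Y)+f(B)-f(Y\cup B).
\]
By submodularity, $\Delta(Y,B)$ is non-decreasing in $B$. The next lemma is a consequence of the monogamy inequality of Hayden, Headrick \& Maloney \cite{hhm}. We include a direct proof.

\begin{lemma}\label{l:mono}
If $Y,B_1,\dots,B_4\subseteq T$ are pairwise disjoint, then
\[
\sum_{j=1}^4\Delta(Y,B_j)\le2f(Y).
\]
\end{lemma}
\begin{proof}
Let $U_j$ attain $f(Y\cup B_j)$. Let $P_j$ consist of the vertices which lie in $U_j$ and in none of the other three sets. Let $D_3$ and $D_4$ consist of the vertices which lie in at least three, respectively all four, of the $U_j$. Then $P_j\cap T=B_j$ and $D_3\cap T=D_4\cap T=Y$. Hence it suffices to prove
\begin{equation}\label{e:mono}
\sum_{j=1}^4d(P_j)+d(D_3)+d(D_4)\le\sum_{j=1}^4d(U_j).
\end{equation}
Consider an edge whose ends lie in the sets $U_j$ indexed by $A$ and by $A'$, where $|A|\le|A'|$. It is counted $|A\triangle A'|$ times on the right. If $A=A'$, it is not counted on the left. Otherwise there are three cases.
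\begin{enumerate}
\item If $|A'|=1$, it is counted $|A|+1=|A\triangle A'|$ times on the left.
\item If $|A'|\ge2$ and $|A|=1$, it leaves one $P_j$, and $|A'|-2$ of the sets $D_3,D_4$. The total is $|A'|-|A|\le|A\triangle A'|$.
\item If $|A'|\ge2$ and $|A|\ne1$, it leaves no $P_j$, and at most $|A'|-|A|$ of the sets $D_3,D_4$.
\end{enumerate}
This proves (\ref{e:mono}).
\end{proof}

\subsection{Testing many guesses at once}
Let $N\ge2$ be a power of two. Suppose $T$ is the disjoint union of $X=\{x_1,\dots,x_N\}$ and $Y=\{y_1,\dots,y_N\}$. Put
\[
Z_k:=\{x_k\}\cup(Y\setminus\{y_k\}).
\]
We do not compute all the values $f(Z_k)$. Instead we find a set which splits $X$ and $Y$, and is at least as cheap as every $Z_k$.

\begin{lemma}\label{l:batch}
With $O(\log N)$ minimum cut computations one can find a set $Z\subseteq T$, splitting both $X$ and $Y$, such that $f(Z)\le\min_kf(Z_k)$.
\end{lemma}
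\begin{proof}
Put $\Phi:=f(X)=f(Y)$. Apply submodularity to $Z_k$ and $Y$, and then symmetry, to get
\[
f(Z_k)+\Phi\ge f(Y\cup\{x_k\})+f(Y\setminus\{y_k\})=f(Y\cup\{x_k\})+f(X\cup\{y_k\}).
\]
In terms of $\Delta$, this reads
\begin{equation}\label{e:key}
f(Z_k)\ge f(\{x_k\})+f(\{y_k\})+\Phi-\Delta(Y,\{x_k\})-\Delta(X,\{y_k\}).
\end{equation}
Call $k$ \textbf{exceptional} if one of the last two $\Delta$ values exceeds $\Phi/2$.

Use Lemma \ref{l:iso} to find $x\in X$ minimizing $f(\{x\})$, and $y\in Y$ minimizing $f(\{y\})$. If $k$ is not exceptional, then (\ref{e:key}) and submodularity give
\[
f(Z_k)\ge f(\{x\})+f(\{y\})\ge f(\{x,y\}).
\]

It remains to find the exceptional indices. Arrange $X$ as the leaves of a complete binary tree, and identify each node with the set $B$ of leaves below it. Call a node \textbf{heavy} if $\Delta(Y,B)>\Phi/2$. Once $\Phi$ is known, this can be tested with two minimum cut computations. Ancestors of heavy nodes are heavy, by monotonicity. Each level has at most three heavy nodes, by Lemma \ref{l:mono}. So descending from the root through heavy nodes finds all heavy leaves with $O(\log N)$ tests. Repeat with $X$ and $Y$ interchanged.

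There are at most six exceptional indices $k$. Return the cheapest among the corresponding sets $Z_k$ and the set $\{x,y\}$. Each of them splits $X$ and $Y$, since $N\ge2$.
\end{proof}

\subsection{Algorithm}
Put $H:=1+\sum_{e\in E}w(e)$. For every non-empty $I\subseteq\{1,\dots,b\}$, with complement $J$, and every power of two $N$ with $2\le N\le|F_1|$, perform $4^{b+1}Q$ independent trials of the following kind.
\begin{enumerate}
\item \textbf{Sampling:} For $1\le k\le N$ and $1\le i\le b$, choose $v_{k,i}\in F_i$ uniformly and independently. Call $(v_{k,1},\dots,v_{k,b})$ row $k$.
\item \textbf{Augmentation:} Add new vertices $x_1,\dots,x_N$, and join $x_k$ to $v_{k,i}$ with weight $H$ for each $i\in I$. If $J\ne\emptyset$, add $y_1,\dots,y_N$, and join $y_k$ to $v_{k,i}$ with weight $H$ for each $i\in J$. Let $T$ be the set of new vertices.
\item \textbf{Cutting:} If $J\ne\emptyset$, find $Z$ by Lemma \ref{l:batch}. If $J=\emptyset$, use Lemma \ref{l:iso} to find a singleton $Z$ minimizing $f$. If $f(Z)<H$, record the restriction to $V$ of a cut attaining $f(Z)$.
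\end{enumerate}
Return the cheapest recorded cut. If there is none, report that no proper 2-coloring exists.

\subsection{Proof of Theorem \ref{t:upper}}
\begin{proof}
\textbf{Step I: recorded cuts are proper.} A cut of weight less than $H$ contains no new edge. Since $Z$ splits $X$, there are indices $k,k'$ with $x_k$ and $x_{k'}$ on opposite sides. Then $v_{k,i}$ and $v_{k',i}$ are on opposite sides for every $i\in I$. The same argument applies to $Y$ and $J$. So every $F_i$ is split, and the recorded cut has cost $f(Z)$.

\textbf{Step II: a sufficient event.} Let $S$ be an optimum for the two-color problem. Take
\[
I:=\{i:|F_i\cap S|\le|F_i\setminus S|\},
\]
which is non-empty after replacing $S$ by its complement if necessary. The \textbf{minority} of $F_i$ is $F_i\cap S$ for $i\in I$, and $F_i\setminus S$ for $i\in J$.

Call a trial with this $I$ \textbf{good} if, for some $k$, every entry of row $k$ lies in the minority of its set, while no entry of another row does. Put $Z^*:=Z_k$ if $J\ne\emptyset$, and $Z^*:=\{x_k\}$ otherwise. No new edge leaves $S\cup Z^*$. Hence
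\[
f(Z)\le f(Z^*)\le d(S)<H,
\]
and by Step I a good trial records an optimum.

\textbf{Step III: probability.} Let $p_i\in[1/|F_i|,\,1/2]$ be the fraction of $F_i$ in its minority, and let $p_j$ be the largest of these. Take $N$ to be the largest power of two not exceeding $1/p_j$. Then $2\le N\le1/p_1\le|F_1|$, and $Np_j>1/2$. Also, for every $i$,
\[
(1-p_i)^{N-1}\ge(1-p_j)^{1/p_j}\ge1/4.
\]
The events for different rows $k$ are disjoint, so a trial is good with probability
\[
N\prod_{i=1}^bp_i(1-p_i)^{N-1}\ \ge\ \frac{4^{-b}}{2}\prod_{i\ne j}\frac1{|F_i|}\ \ge\ \frac{4^{-b}}{2Q}.
\]
Thus all $4^{b+1}Q$ trials with this $I$ and $N$ fail with probability at most $e^{-2}$.

\textbf{Step IV: time.} There are at most $2^b\log_2|F_1|$ choices of $(I,N)$, and each trial uses $O(\log|F_1|)$ minimum cut computations. The error probability of these computations can be made negligible by repetition. The time bound follows from \cite{chen} and $|F_i|\le m+1$.
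\end{proof}

\section{Greedy data fusion: the factor $b$ is attained}\label{s:greedy}
The greedy algorithm of \cite[Section 7.1]{dhpp} deletes edges of a Gomory-Hu tree until every forbidden set is disconnected, and then merges color classes where this is allowed. As in that paper, deleting any tree edge yields a minimum cut of $G$ between the ends of that edge. The authors prove the ratio $b$, and regard it as a weak bound. It cannot be improved.

\begin{proposition}
For all integers $b\ge2$ and $p\ge1$, there is an instance with $b$ forbidden pairs on which the greedy algorithm pays at least $bp/(p+1)$ times the optimum. This holds for every choice of Gomory-Hu tree, even when the color mergers are optimal.
\end{proposition}
\begin{proof}
Put $q:=b+3$. Take the complete bipartite graph between $R:=\{t,a_1,\dots,a_b\}$ and $\{z_1,\dots,z_q\}$. Edges at $t$ have weight $p+1$, and all others have weight $p$. Forbid the pairs $\{t,a_i\}$. Isolating $t$ is proper, and costs $(p+1)q$.

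A cut which splits $R$ costs at least $p$ at each $z_j$. So it weighs at least $pq$, with equality only when one side is a single vertex $a_i$. A cut which does not split $R$ has a side consisting of vertices $z_j$, and costs $(b+1)p+1<pq$ for each of them. Therefore every minimum cut between two vertices isolates one vertex other than $t$. It follows that every Gomory-Hu tree is the star centered at $t$.

The algorithm must delete the $b$ tree edges $\{t,a_i\}$, and it deletes no others. No class $\{a_i\}$ may be merged with the class of $t$. Merging classes $\{a_i\}$ with each other restores no edge. The final cost is $bpq$.
\end{proof}

\noindent\textbf{Open Problem:} \textit{What is the exponent of the two-color problem for unweighted graphs?} The reduction above needs edges of widely differing weights.

\medskip\noindent\textbf{Open Problem:} \textit{Can the bound of Theorem \ref{t:upper} be achieved deterministically?}

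\end{document}
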